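# Long-Horizon Semi-Variance With and Without the Loss Asset: The Case of I.I.D. Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinbach's multi-period mean-variance model removes surplus money through an asset with guaranteed total loss. We ask whether an investor who minimizes the semi-variance about the mean needs this asset, or whether ordinary trading can replace it. For i.i.d., square integrable, arbitrage-free returns and unconstrained portfolios, we determine the exact exponential rate at which the minimal semi-variance decays with the horizon. It differs from the rate with removal precisely when two explicit single-period inequalities hold. It is then the rate of a symmetric moment problem whose order $q\in[1,2)$ is determined by the market. On finite scenario trees our estimates are sharp up to constant factors. If, on such a tree, $1<q<2$ and a non-lattice condition holds, the early decisions of all optimal policies converge to those of the symmetric problem.

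**Key words.** semi-variance, multi-period model, surplus money, turnpike

**AMS subject classifications.** 91G10, 90C15, 93E20

## 0 Introduction

The variance counts good outcomes as risk. Markowitz [14] proposed to cure this by changing the objective to the semi-variance. Steinbach [16] changes the constraints instead: his investor keeps the variance but may put surplus money into a *loss asset* with return zero. He argues that this approximately minimizes downside risk in a multi-period model.

The variance problems are now well understood. Li and Ng [12] solved the self-financing problem for independent returns, and Cui et al. [5] treated the withdrawal of money. Removal amounts to using the monotone preferences of Maccheroni et al. [13]. It brings no gain in complete markets, see Bäuerle and Grether [1], and it does bring a gain exactly when the variance-optimal martingale measure is signed, see Černý [2]. For independent returns, Černý, Ruf, and Schweizer [3] give a complete solution. In these models the multi-period value is obtained by compounding a local one.

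Less is known about the semi-variance. Jin, Markowitz, and Zhou [10] prove that optimal portfolios exist in a single period, while Jin, Yan, and Zhou [11] show that they generally do not exist in complete continuous-time markets. Steinbach [16, Theorem 13] shows that the single-period efficient semi-variance is a fixed fraction $c_+\in(0,1)$ of the efficient variance. To our knowledge, the dependence on the horizon has not been determined in incomplete markets.

Our question concerns the interaction of the two cures: *does an investor who already minimizes the semi-variance still need the loss asset?* Large gains raise the mean from which shortfall is measured, so she too may wish to dispose of them. Without a loss asset she can do this only by investing badly. If she wants to keep her target secure, she must stay in Steinbach's zero-risk polyhedron. The smallest expected return $\lambda$ on that polyhedron therefore measures how well the market imitates the loss asset.

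We answer the question for i.i.d., square integrable, arbitrage-free returns with nonzero risk premium and no portfolio constraints. Let $\xi$ be the vector of excess returns, and put
$$\nu_q=\min_x\|1-\xi^*x\|_q,\qquad \beta=\min_x\|(1-\xi^*x)^+\|_2 .$$
Over $T$ periods, the normalized minimal variance decays like $\nu_2^{2T}$. With the loss asset, variance and semi-variance both decay like $\beta^{2T}$. Our main result, Theorem 2, states that the minimal semi-variance without the loss asset is $(\kappa+o(1))^{2T}$. Here $\kappa=\beta$ if $\lambda\le\beta$. Otherwise $\kappa=\nu_q$, where $q\in[1,2]$ is the unique solution of
$$\nu_q^{\,q}=\lambda^{2-q}\beta^{2q-2}. \tag{1}$$
Consequently the loss asset is worth an exponential factor if and only if $\beta<\min(\lambda,\nu_2)$, and the multi-period version of $c_+$ tends either to one or to zero.

The order $q$ also governs the decisions. On finite trees with $1<q<2$, under a non-lattice condition, the long-horizon investor starts out as if she minimized the *symmetric* $q$-th absolute moment about her target (Theorem 3). In classical turnpike theory the limiting exponent is read off from the utility function, see Huberman and Ross [9]. Here it depends on the return distribution.

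Section 1 introduces the single-period constants. Section 2 contains the multi-period results and an example, and Section 3 concludes. The proof of the turnpike theorem is given in the appendix.

## 1 Single-period analysis

Consider $n$ risky assets with return vector $r$, and cash with return $r^c>0$. The discounted excess return is $\xi:=r/r^c-e$, where $e$ is the vector of ones. An asterisk denotes transposition, $y^\pm:=\max(\pm y,0)$, and $\|\cdot\|_q$ is the $L^q$ norm.

**Basic assumptions.**

A1) $\mathbf E|\xi|^2<\infty$.

A2) $P(\xi^*x<0)>0$ for every $x\ne0$.

A3) $\mathbf E\xi\neq0$.

These hold throughout. The next condition is imposed only where stated.

A4) $\xi$ has finitely many realizations.

*Remark.* Assumption A2 says that $r^ce$ is interior to the convex hull of the support of $r$. This is the no-arbitrage condition of [16].

### 1.1 Three portfolio problems

**Problem 1** (Symmetric deviation). $\ \nu_q:=\min_x\|1-\xi^*x\|_q$, for $q\in[1,2]$.

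**Problem 2** (Shortfall). $\ \beta:=\min_x\|(1-\xi^*x)^+\|_2$.

**Problem 3** (Disposal). $\ \lambda:=\min\{\mathbf E(1-\xi^*x):\ \xi^*x\le1\text{ a.s.}\}$.

We denote minimizers by $u_q,u_\beta,u_\lambda$, and the corresponding random variables $1-\xi^*u$ by $h_q,h_\beta,h_\lambda$. Under A4 the feasible set of Problem 3 is $-Z_0(0)$, where $Z_0(0)$ is the zero-risk polyhedron of [16, Lemma 18]. Thus $\lambda$ is the least expected return on a unit of surplus that must stay nonnegative. A true loss asset would give the value zero.

**Lemma 1.** *The three minima are attained, and the following holds.*

1. $0<\beta\le\nu_2<1$ *and* $0<\nu_1\le\lambda\le1$.
2. $|h_q|$ *is not a.s. constant, and* $\nu_q$ *is continuous and strictly increasing in* $q$.
3. $\beta=\nu_2$ *if and only if* $h_2\ge0$ *a.s.*

*Proof.* By A2 and compactness of the unit sphere, there is $c>0$ with
$$\mathbf E(1-\xi^*x)^+\ge\mathbf E(\xi^*x)^-\ge c|x|.$$
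Each objective dominates the left side on its feasible set, which is closed, and equals one at $x=0$. So the minima are attained in the ball $|x|\le1/c$ and are positive. Joint continuity in $(x,q)$ gives continuity of $\nu_q$. Assumption A3 gives $\nu_2<1$, and the rest of statement 1 is immediate.

If $|h_q|$ were constant, it would equal $\nu_q\le\nu_2<1$. Then $\xi^*u_q>0$ a.s., contrary to A2. Hence $\nu_{q'}\le\|h_q\|_{q'}<\nu_q$ for $q'<q$.

If $h_2\ge0$, the convex function $\|(1-\xi^*x)^+\|_2^2$ has gradient $-2\mathbf E(h_2\xi)=0$ at $u_2$, so $\beta=\nu_2$. Otherwise $\beta\le\|h_2^+\|_2<\nu_2$. □

### 1.2 Pricing densities

A *density* is a square integrable function $z$ of $\xi$ with $\mathbf Ez=1$ and $\mathbf E(z\xi)=0$. It may take negative values. The first part of the next lemma is standard duality, cf. [2, 6].

**Lemma 2.** *Let $q\in(1,2]$ and $p:=q/(q-1)$.*

1. *The functions $z_q:=\operatorname{sign}(h_q)|h_q|^{q-1}/\nu_q^q$ and $z_\beta:=h_\beta^+/\beta^2$ are densities, with $\|z_q\|_p=1/\nu_q$ and $\|z_\beta\|_2=1/\beta$.*
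2. *For each $\sigma\in(0,1)$ there are bounded densities $z',z''$ with*
$$\|z'\|_p\le\frac1{\sigma\nu_q},\qquad z''\le\frac1{\sigma\lambda}.$$
3. *Under A4, statement 2 also holds for $\sigma=1$, with $z'=z_q$.*

*Proof.* The optimality conditions of Problems 1 and 2 read $\mathbf E(z_q\xi)=\mathbf E(z_\beta\xi)=0$. Hence $\mathbf Ez_q=\mathbf E(z_qh_q)=1$ and $\mathbf Ez_\beta=\mathbf E(z_\beta h_\beta)=1$. The norms follow from the definitions.

By A2, the constant $1$ and the components of $\xi$ are linearly independent. Therefore $z\mapsto(\mathbf Ez,\mathbf E(z\xi))$ maps the bounded functions onto $\mathbb R^{n+1}$. Truncations of $z_q$ converge to $z_q$ in $L^p$, so their errors in the two constraints tend to zero. Correcting these errors by a fixed linear right inverse gives $z'$.

For $z''$ we find a bounded $\chi\ge0$ with $(\mathbf E\chi,\mathbf E(\chi\xi))=(1-\sigma\lambda,\mathbf E\xi)$, and put $z'':=(1-\chi)/(\sigma\lambda)$. The pairs $(\mathbf E\chi,\mathbf E(\chi\xi))$ form a convex cone. If it missed the required point, separation would give $(c,x)\neq0$ with
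$$\xi^*x\le c\ \text{ a.s.},\qquad c(1-\sigma\lambda)\le\mathbf E(\xi^*x).$$
Assumption A2 forces $c>0$, say $c=1$. Then $\lambda\le1-\mathbf E(\xi^*x)\le\sigma\lambda$, a contradiction.

Under A4, the upper bound on $z''$ and the condition $\mathbf Ez''=1$ keep $z''$ bounded as $\sigma\to1$. A cluster point proves statement 3. □

### 1.3 The effective order

**Lemma 3.** *If $\lambda>\beta$, then (1) has exactly one solution $q\in[1,2]$. It equals $1$ iff $\nu_1=\lambda$, and it equals $2$ iff $\nu_2=\beta$. If $q<2$ then $\beta<\nu_q<\nu_2$, and if $q>1$ then $\nu_q<\lambda$.*

*Proof.* Write (1) as $\nu_q=\lambda(\beta/\lambda)^{2-2/q}$. The right side decreases strictly from $\lambda$ to $\beta$. The left side increases strictly and continuously from $\nu_1\le\lambda$ to $\nu_2\ge\beta$. □

**Definition 1.** If $\lambda>\beta$, the solution $q$ of (1) is the *effective order*, and $\kappa:=\nu_q$. If $\lambda\le\beta$, then $\kappa:=\beta$.

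From now on $q$ denotes the effective order and $p$ its conjugate exponent.

*Remark.* If $\lambda=1$, then $1<q<2$. Indeed $\nu_1<1$, and $h_2\ge0$ would imply $\lambda\le\mathbf Eh_2\le\nu_2<1$. This covers nondegenerate normal returns, where only $x=0$ is feasible in Problem 3. It also covers nondegenerate lognormal returns with $\mathbf E\xi\ge0$, where feasibility forces $x\le0$.

## 2 Multi-period analysis

Let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$. The discounted wealth $w_t$ starts at $w_0=1$, and the desired discounted reward is $\mathbf Ew_T=\rho>1$. We work with the *deficit* $d_t:=(\rho-w_t)/(\rho-1)$. If risky investments are measured in units of $\rho-1$, then
$$d_0=1,\qquad d_{t+1}=d_t-\xi_{t+1}^*x_t .$$
Policies $(x_t)$ are nonanticipative and square integrable. Their gains $\sum_t\xi_{t+1}^*x_t$ form a linear space $G_T$. All risks below are in units of $(\rho-1)^2$, so each value describes a whole efficient frontier.

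**Problem 4** (Variance). $\ V_T:=\inf\{\|d\|_2^2:\ d\in1+G_T,\ \mathbf Ed=0\}$.

**Problem 5** (Semi-variance). $\ S_T:=\inf\{\|d^+\|_2^2:\ d\in1+G_T,\ \mathbf Ed=0\}$.

**Problem 6** (Loss asset). The values $V_T^l$ and $S_T^l$ are defined in the same way, with $d\in1+G_T+L^2_+$. The nonnegative summand is the money removed.

*Remarks.* Problem 5 is the multi-period version of [16, Problem 7], with shortfall measured from the actual mean. Problem 6 permits removal after the last period, which [16] does not. Forbidding this gives values between those for $T$ and $T-1$, since one may hold cash in the last period. No decay rate is affected.

Below, $c$ and $C$ denote positive constants independent of $T$, and $a_T\asymp b_T$ means $c\le a_T/b_T\le C$ for large $T$.

We use two elementary facts. First, suppose that before each period a density is selected nonanticipatively from a finite list, and let $Z$ be the product of the selected densities. Successive conditioning gives
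$$Z\in L^2,\qquad\mathbf EZ=1,\qquad\mathbf E(Zg)=0\quad\forall g\in G_T. \tag{2}$$
Second, if $d\in1+G_T$ has mean $m<1$, then the recentered deficit $(d-m)/(1-m)$ is feasible in Problem 5. Hence
$$\sqrt{S_T}\le\frac{\|d^+\|_2+|m|}{1-m}. \tag{3}$$

### 2.1 Variance and the loss asset

The two equalities in the following theorem are known [3, 12]. We include the short proof.

**Theorem 1.** *We have*
$$V_T=\frac{\nu_2^{2T}}{1-\nu_2^{2T}},\qquad V_T^l=\frac{\beta^{2T}}{1-\beta^{2T}},$$
*as well as $\beta^{2T}\le S_T^l\le V_T^l$ and $S_T^l\le S_T\le V_T$.*

*Proof.* Let $Z:=\prod_tz_\beta(\xi_t)\ge0$, so that $\mathbf EZ^2=\beta^{-2T}$. By (2), every feasible $d$ of Problem 6 satisfies $1\le\mathbf E(Zd)=\mathbf E[(Z-1)d]$. The Cauchy–Schwarz inequality gives $\|d^+\|_2^2\ge\beta^{2T}$ and $\|d\|_2^2\ge1/(\beta^{-2T}-1)$.

Investing $x_t=d_tu_\beta$ and removing every surplus at once produces the deficit $\prod_th_\beta^+(\xi_t)=\beta^{2T}Z$. After recentering, it attains the second bound. The same argument with $z_2,u_2$ and no removal gives $V_T$. The other inequalities follow from the definitions. □

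**Discussion.** Since $V_T^l/S_T^l\to1$, variance and semi-variance become equivalent when removal is allowed, as suggested in [16]. But if $\beta<\nu_2$, the theorem leaves an exponentially wide range for $S_T$.

### 2.2 Semi-variance without the loss asset

The Lagrangian of Problem 5 leads to a one-sided version of Huber's loss function [8],
$$f(y):=\max_{z\ge-1}\,(2zy-z^2)=\begin{cases}y^2,&y\ge-1,\\-2y-1,&y\le-1.\end{cases}$$
It is convex and satisfies
$$\max\{(y^+)^2,\ 2|y|-1\}\le f(y)\le(y^+)^2+2y^- . \tag{4}$$
We estimate the convex value function
$$v_T(y):=\inf_{g\in G_T}\mathbf Ef(y+g).$$
The first policy minimizes shortfall while there is a deficit, and disposes of any surplus through the market.

**Lemma 4.** *Start from $d_0=y$. Invest $x_t=d_tu_\beta$ if $d_t>0$, and $x_t=d_tu_\lambda$ otherwise. Then $\|d_T^+\|_2=\beta^Ty^+$, $\ \mathbf Ed_T^+=\beta^{2T}y^+$, and*
$$\mathbf Ed_T^-=\lambda^Ty^-+y^+\,\mathbf E(h_\beta^-)\sum_{k=0}^{T-1}\beta^{2k}\lambda^{T-1-k}.$$
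*If $\lambda>\beta$, then $\mathbf Ef(d_T)\le\beta^{2T}y^2+C\lambda^T|y|$ for all $y$.*

*Proof.* Since $h_\lambda\ge0$, we have $d_{t+1}^+=d_t^+h_\beta^+$ and $d_{t+1}^-=d_t^-h_\lambda+d_t^+h_\beta^-$, with the factors evaluated at $\xi_{t+1}$. Lemma 2 gives $\mathbf Eh_\beta^+=\beta^2$, and the formulae follow by induction. If $\lambda>\beta$, the sum is at most $\lambda^T/(\lambda-\beta^2)$. Now apply (4). □

The second policy treats deficit and surplus alike until their size reaches a moving threshold.

**Lemma 5.** *Let $\lambda>\beta$ and $q<2$. Then, for all $y$ and $T$,*
$$v_T(y)\le\beta^{2T}y^2+C_T\,\kappa^{qT}|y|^q$$
*with $C_T=C(T+1)$. If $q=1$ or A4 holds, one can take $C_T=C$.*

*Proof.* For $q=1$ we have $\kappa=\lambda$, and Lemma 4 applies. Let $q>1$ and $\omega:=\lambda/\beta^2>1$. Equation (1) says $\kappa^q=\lambda\omega^{1-q}=\beta^2\omega^{2-q}$. Hence, for $k\ge0$ and $K>0$,
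$$\lambda^k|d|\le\kappa^{qk}|d|^q\quad\text{if }|d|\ge\omega^k, \tag{5}$$
$$\beta^{2k}d^2\le K^{2-q}\kappa^{qk}|d|^q\quad\text{if }|d|\le K\omega^k. \tag{6}$$
If $|y|\ge\omega^T$, the claim follows from Lemma 4 and (5).

Otherwise start from $d_0=y$ and invest $x_t=d_tu_q$ until the first time $\tau\le T$ with $|d_\tau|\ge\omega^{T-\tau}$. From then on follow Lemma 4. Put $\tau=\infty$ if there is no such time.

The process $M_t:=\kappa^{q(T-t)}|d_t|^q$, stopped at $\tau$, is a martingale with $M_0=\kappa^{qT}|y|^q$. On $\{\tau=\infty\}$ we have $|d_T|<1$, so $f(d_T)=d_T^2\le M_T$. Lemma 4 and (5) give
$$\mathbf Ef(d_T)\le\mathbf E[M_T;\tau=\infty]+C\,\mathbf E[M_\tau;\tau\le T]+\mathbf E[\beta^{2(T-\tau)}d_\tau^2;\tau\le T].$$
The first two terms are at most a constant times $M_0$.

Under A4, $|d_\tau|\le K\omega^{T-\tau}$ with $K:=\omega\max|h_q|$. By (6), the third term is then at most $K^{2-q}M_0$. In general we apply (6) with $K=1$ one period before $\tau$:
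$$\mathbf E[\beta^{2(T-t)}d_t^2;\tau=t]\le\frac{\mathbf Eh_q^2}{\beta^2}\,\mathbf E[\beta^{2(T-t+1)}d_{t-1}^2;\tau\ge t]\le\frac{\mathbf Eh_q^2}{\beta^2}\,M_0 .$$
Summation over $t=1,\dots,T$ completes the proof. □

For the lower bound we need a pricing functional that is small in $L^2$ and bounded below. We construct it by switching between three densities.

**Lemma 6.** *Let $\lambda>\beta$ and $1<q<2$. Take $\sigma,z',z''$ as in statement 2 or 3 of Lemma 2, and put $\gamma:=(\sigma\kappa\|z'\|_2)^2$. There is a constant $C$ with the following property. For each $s\in\mathbb R$ and all sufficiently large $T$, there is a random variable $Z\ge-1$ with*
$$\mathbf EZ=s(\sigma\kappa)^T,\qquad\mathbf E(Zg)=0\quad\forall g\in G_T,\qquad\mathbf EZ^2\le C|s|^p+s^2\gamma^T .$$
*Here $\gamma\le1$, and $\gamma<1$ if $z'=z_q$.*

*Proof.* The claims on $\gamma$ hold because $p>2$ and $|z_q|$ is not constant. Put $\theta:=\lambda^2/\beta^2>1$. Equation (1) says $(\lambda/\kappa)^p=\theta$, so
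$$\mathbf E|\sigma\lambda z'|^p\le\theta,\qquad\mathbf E(\sigma\lambda z_\beta)^2\le\theta,\qquad\sigma\lambda z''\le1. \tag{7}$$
Let $K\ge1$ bound $|z'|$ and $|z''|$. Define
$$Y_0:=s(\kappa/\lambda)^T,\qquad Y_{t+1}:=\sigma\lambda\,z(\xi_{t+1})\,Y_t,\qquad Z:=Y_T,$$
with the density $z$ selected at time $t$ as follows. Since $\kappa<\lambda$, we have $|Y_0|\le1/K$ for large $T$. Use $z'$ until the first time $\tau\le T$ with $|Y_\tau|>1/K$, and put $\tau=\infty$ if there is none. At times $t\ge\tau$ use $z''$ if $Y_t<0$, and $z_\beta$ if $Y_t\ge0$. The two linear conditions on $Z$ follow from (2).

Up to and including time $\tau$ we have $|Y_t|\le1$. Afterwards a negative value cannot decrease, by (7), and a nonnegative value stays nonnegative. Hence $Z\ge-1$.

On $\{\tau\le T\}$, let $\tau'$ be the first $t\ge\tau$ with $Y_t\ge0$, or $T$ if there is none. Then $|Y_{\tau'}|\le K$. Conditioning on the history $\mathcal F_\tau$ and using (7) gives
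$$\mathbf E(Z^2\mid\mathcal F_\tau)\le K^2\theta^{T-\tau}\le K^{2+p}\,\theta^{T-\tau}|Y_\tau|^p .$$
The process $\theta^{T-t}|Y_t|^p$, stopped at $\tau$, is a supermartingale starting at $|s|^p$. Therefore $\mathbf E[Z^2;\tau\le T]\le K^{2+p}|s|^p$.

On $\{\tau=\infty\}$ we have $Z=s(\sigma\kappa)^T\prod_tz'(\xi_t)$. The second moment of this expression over the whole space is $s^2\gamma^T$. □

**Theorem 2.** *Under A1–A3,*
$$\lim_{T\to\infty}S_T^{1/(2T)}=\kappa .$$
*Moreover:*

1. *If $\beta=\nu_2$ or $\lambda<\beta$, then $S_T/\beta^{2T}\to1$.*
2. *If $\lambda=\beta$, or if $\lambda>\beta$ and $q=1$, then $S_T\asymp\kappa^{2T}$.*
3. *Under A4, $S_T\asymp\kappa^{2T}$ in all cases.*

*Proof.* If $\beta=\nu_2$, then $\kappa=\beta$ and Theorem 1 gives the result.

Let $\lambda\le\beta$, and take the policy of Lemma 4 with $y=1$. Its mean deficit is $O(\beta^T)$ if $\lambda=\beta$. If $\lambda<\beta$, it is $O(T\max(\lambda,\beta^2)^T)=o(\beta^T)$. The claims follow from (3) and $S_T\ge\beta^{2T}$.

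It remains to treat $\lambda>\beta$ and $q<2$. Lemma 5 with $y=\kappa^{-T}$ gives $g\in G_T$ with $\mathbf Ef(y+g)\le2+C_T$. By (4), the deficit $d:=\kappa^T(y+g)\in1+G_T$ satisfies
$$\|d^+\|_2\le\kappa^T\sqrt{2+C_T},\qquad\mathbf E|d|\le\kappa^T(3+C_T)/2 .$$
By (3), $S_T\le C(1+C_T)^2\kappa^{2T}$ for large $T$. This proves all the upper bounds.

Now let $d$ be feasible in Problem 5. If $q=1$, successive conditioning gives
$$\kappa^T=\nu_1^T\le\mathbf E|d|=2\mathbf Ed^+\le2\|d^+\|_2 .$$
If $q>1$, take $Z$ from Lemma 6 with $s=1$. Since $\mathbf Ed=0$ and $Z+1\ge0$,
$$(\sigma\kappa)^T=\mathbf E[(Z+1)d]\le\|Z+1\|_2\,\|d^+\|_2 .$$
The norm $\|Z+1\|_2$ is bounded in $T$. Letting first $T\to\infty$ and then $\sigma\to1$ proves the limit. Under A4 we take $\sigma=1$ and obtain statement 3. □

**Corollary 1.** *Under A1–A3 the following holds as $T\to\infty$.*

1. *The ratio $S_T/V_T$ tends to one if $h_2\ge0$ a.s. Otherwise it tends to zero exponentially.*
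2. *The ratio $S_T/S_T^l$ grows exponentially if $\beta<\min(\lambda,\nu_2)$. Otherwise it stays bounded.*

*Proof.* Combine Theorems 1 and 2 with Lemmas 1 and 3. □

**Discussion.** Statement 2 answers our question. If $\beta=\nu_2$, the shortfall-minimizing policy with portfolio $u_2$ produces no surplus. If $\lambda\le\beta$, the market disposes of the surplus fast enough. In all other cases the loss asset cannot be replaced, and $\kappa$ lies strictly between the two known rates $\beta$ and $\nu_2$.

Statement 1 gives the limit of Steinbach's constant $c_+$. Its single-period value is $1/2$ for returns that are symmetric about their mean, but this value never persists in the long run.

### 2.3 Optimal policies

The policy behind Lemma 5 need not be optimal. We now show that exactly optimal policies begin in the same way, under one more assumption.

A5) The numbers $\log|h/h'|$, where $h,h'$ range over the nonzero realizations of $h_q$, generate a dense subgroup of $\mathbb R$.

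*Remark.* For one risky asset with at least three given realizations, A5 excludes only countably many values of $u_q$. Indeed, rational dependence of the logarithms for three realizations forces one of countably many nontrivial polynomial equations in $u_q$.

**Theorem 3.** *Assume A1–A5, $\lambda>\beta$, and $1<q<2$. For each $T$ choose any optimal policy $x^{(T)}$ of Problem 5, with deficits $d^{(T)}$. Then the following holds as $T\to\infty$.*

1. *For each fixed $t$, in every node of level $t$,*
$$d_t^{(T)}\to\prod_{k=1}^th_q(\xi_k),\qquad x_t^{(T)}\to u_q\prod_{k=1}^th_q(\xi_k).$$
2. *The expected shortfall and the semi-variance satisfy*
$$\frac{\big[\mathbf E(d_T^{(T)})^+\big]^2}{S_T}\to\frac2q-1 .$$

*Proof.* See appendix. □

**Discussion.** The limiting policy minimizes $\mathbf E|w_t-\rho|^q$ for every $t$, so it penalizes surplus and deficit equally.

Under the hypotheses of the theorem, $h_q$ takes both signs. It takes positive values because $\mathbf Ez_q=1$, and $h_q\ge0$ would imply $\lambda\le\mathbf Eh_q\le\kappa$, contrary to Lemma 3. Suppose that a realization with $h_q<0$ occurs in each of the first two periods. For large $T$ we then have $d_1<0<d_2$. After one period the investor could secure her target by holding cash, yet every optimal policy puts it at risk again. Thus the zero-risk subtrees of [16] depend on the loss asset even when the objective is the semi-variance.

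### 2.4 An example

Let one risky asset have excess returns $-0.1,\ 0.1,\ 1$ with probabilities $(1-\epsilon)/4,\ 3(1-\epsilon)/4,\ \epsilon$, where $0<\epsilon<1$. Then $u_\beta=5$, $u_\lambda=1$, and
$$\beta^2=\tfrac34(1-\epsilon),\qquad\lambda=\tfrac{19}{20}(1-\epsilon).$$
Since $u_2=\mathbf E\xi/\mathbf E\xi^2>1$, we always have $\beta<\nu_2$. The convex function $\mathbf E|1-\xi x|$ decreases up to $x=1$, where it has value $\lambda$ and right derivative $\epsilon-(1-\epsilon)/20$. This gives three regimes.

| Probability of the large gain | Rate $\kappa$ |
|---|---|
| $61/361\le\epsilon<1$ | $\beta$ |
| $1/21\le\epsilon<61/361$ | $\lambda$, with $q=1$ |
| $0<\epsilon<1/21$ | $\nu_q$, with $1<q<2$ |

The root of (1) is continuous in $\epsilon$ and tends to $2$ as $\epsilon\to0$. Hence every order in $[1,2)$ occurs.

For $\epsilon=0.01$, solving (1) numerically gives $q\approx1.63$. Each further period asymptotically multiplies the variance by $\nu_2^2\approx0.822$. The corresponding decay rates are $\kappa^2\approx0.773$ for the semi-variance and $\beta^2=0.7425$ with the loss asset. The associated portfolios are $u_2\approx2.99$, $u_q\approx4.29$, and $u_\beta=5$.

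## 3 Conclusions

For i.i.d. returns under A1–A3, the long-horizon semi-variance is governed by three single-period problems, linked by equation (1). The loss asset improves the decay rate exactly when surplus arises and the market disposes of it too slowly. In that case, changing the constraints as in [16] reduces downside risk exponentially more than changing the objective alone.

We have not shown that $S_T/\kappa^{2T}$ converges in general, and we do not know whether A5 is needed in Theorem 3. Dependent returns and portfolio constraints are not covered.

## Appendix

We first show that the limiting Bellman equation has only power functions as solutions of the relevant growth. The first step is the classical argument for the Choquet–Deny theorem [4] by the Hewitt–Savage zero-one law [7]. That law states that a measurable function of an i.i.d. sequence is a.s. constant if it is invariant under finite permutations.

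**Lemma 7.** *Under the hypotheses of Theorem 3, let $\psi_0,\psi_1,\dots$ be convex functions on $\mathbb R$ with $c|y|^q\le\psi_t(y)\le C|y|^q$ for all $t$, and*
$$\psi_t(y)=\min_x\mathbf E\,\psi_{t+1}\big((y-\xi^*x)/\kappa\big). \tag{8}$$
*Then $\psi_t(y)=H|y|^q$ with one constant $H>0$.*

*Proof.* Put $\zeta_k:=h_q(\xi_k)/\kappa$ and $W_k:=\zeta_1\cdots\zeta_k$. Since $\mathbf E|\zeta_k|^q=1$, we can define a measure $Q$ under which the $\xi_k$ are i.i.d. with their probabilities multiplied by $|\zeta_k|^q$. Under $Q$, the possible values of $\zeta_k$ are exactly its nonzero realizations.

*Upper bound.* For $y\ne0$ let $F_t(y):=\psi_t(y)/|y|^q\in[c,C]$. The choice $x=yu_q$ in (8) gives $F_t(y)\le\mathbf E_QF_{t+1}(y\zeta_1)$. Hence $\mathbf E_QF_{t+k}(yW_k)$ increases with $k$ to a limit $H_t(y)\ge F_t(y)$, and
$$H_t(y)=\mathbf E_QH_{t+1}(y\zeta_1).$$
The function $|y|^qH_t(y)=\lim_k\mathbf E\psi_{t+k}(yW_k)$ is finite and convex, so $H_t$ is continuous away from zero.

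The sequence $H_{t+k}(yW_k)$ is a bounded $Q$-martingale. Its limit is invariant under finite permutations of the $\xi_k$ and is therefore constant. So the martingale itself is constant, which gives $H_{t+1}(yh/\kappa)=H_t(y)$ for each nonzero realization $h$ of $h_q$.

Consequently $H_{t+1}$ is invariant under the closed multiplicative group generated by the ratios $h/h'$. By A5, the squares in this group are dense in $(0,\infty)$. The group also contains a negative number, since $h_q$ takes both signs. It therefore equals $\mathbb R\setminus\{0\}$, and all $H_t$ equal one constant $H$.

Thus $F_t\le H$. Together with $\mathbf E_QF_k(yW_k)\to H$, this implies $F_k(yW_k)\to H$ in $L^1(Q)$ for every $y\ne0$.

*Lower bound.* After a shift of the index it suffices to treat $t=0$. Fix $y\neq0$. Under $Q$, the random convex functions
$$y'\mapsto\psi_k(y'W_k)/|W_k|^q$$
lie between $0$ and $H|y'|^q$, and they converge in probability to $H|y'|^q$ at each point. Let $\alpha_k$ be their right derivatives at $y$. Comparison with difference quotients shows that the $\alpha_k$ are uniformly bounded and converge in $Q$-probability to $\alpha:=qH\operatorname{sign}(y)|y|^{q-1}$. On $\{W_k=0\}$ put $\alpha_k:=\alpha$.

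Let $U_k:=\operatorname{sign}(W_k)|W_k|^{q-1}$. Then $\alpha_kU_k$ is a subgradient of $\psi_k$ at $yW_k$. This includes the case $W_k=0$, since $\psi_k\ge0=\psi_k(0)$. Also, $U_k$ is a multiple of $\prod_{j\le k}z_q(\xi_j)$, so it is orthogonal to $G_k$.

Iterating (8) gives $X_k\in\kappa^{-k}y+G_k$ with $\psi_0(y)=\mathbf E\psi_k(X_k)$. The growth bounds imply $\mathbf E|X_k|^q\le(C/c)|y|^q$. Hence $\Delta_k:=X_k-yW_k$ lies in $G_k$ and is bounded in $L^q$. The subgradient inequality, orthogonality, and Hölder's inequality with $|U_k|^p=|W_k|^q$ give
$$\begin{aligned}\psi_0(y)&\ge\mathbf E\psi_k(yW_k)+\mathbf E[(\alpha_k-\alpha)U_k\Delta_k]\\&\ge\mathbf E\psi_k(yW_k)-\big(\mathbf E_Q|\alpha_k-\alpha|^p\big)^{1/p}\|\Delta_k\|_q .\end{aligned}$$
The right side tends to $H|y|^q$. □

*Proof of Theorem 3.* We use two standard facts about finite convex functions on a finite-dimensional space. A pointwise bounded sequence has a locally uniformly convergent subsequence [15, Theorem 10.9]. If the limit is coercive, then the infima converge, and any sequence of minimizers is bounded with all cluster points minimizing the limit.

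*The multiplier.* Under A4, Problem 5 can be written as a feasible convex quadratic program with nonnegative objective, so it has solutions. Each solution $d$ has a multiplier $a=a_T$ such that $d$ minimizes $\mathbf E[(d^+)^2-2ad]$ over $1+G_T$. Stationarity in the direction $d-1\in G_T$ gives
$$a=\mathbf Ed^+-S_T,\qquad\text{hence}\qquad-S_T\le a\le\sqrt{S_T}. \tag{9}$$
If $a\le0$, comparison with the policy of Lemma 4 for $y=1$ yields $S_T\le\beta^{2T}(1+2S_T)$. This is impossible for large $T$, since $S_T\asymp\kappa^{2T}$ and $\beta<\kappa<1$. Thus $0<a<1$ for large $T$.

For $b>0$ we have the pointwise identity $(d^+)^2-2bd=b^2[f(d/b-1)-1]$. Therefore
$$S_T\ge b^2\,[v_T(1/b-1)-1],\qquad\text{with equality for }b=a, \tag{10}$$
and $d/a-1$ attains $v_T(1/a-1)$. Lemma 5 now gives $S_T\le\beta^{2T}+C\kappa^{qT}a^{2-q}$. With (9) and Theorem 2, this shows $a\asymp\kappa^T$.

*The limit.* Put $\phi_T(y):=v_T(\kappa^{-T}y)$. Lemma 5 gives $\limsup_T\phi_T(y)\le C|y|^q$. Lemma 6 with $\sigma=1$ and the definition of $f$ give, for each $s$ and large $T$,
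$$\phi_T(y)\ge2sy-C|s|^p-s^2\gamma^T,\qquad\gamma<1.$$
Letting $T\to\infty$ and then maximizing over $s$ yields $\liminf_T\phi_T(y)\ge c|y|^q$. Dynamic programming gives
$$\phi_T(y)=\inf_x\mathbf E\,\phi_{T-1}\big((y-\xi^*x)/\kappa\big).$$

From any sequence of horizons tending to infinity, extract a subsequence along which $\kappa^T/a\to\bar y\in(0,\infty)$ and $\phi_{T-t}\to\psi_t$ locally uniformly for every $t$. By A2 and the lower growth bound, the objective in (8) is coercive. So the $\psi_t$ satisfy the hypotheses of Lemma 7, and $\psi_t(y)=H|y|^q$.

*Statement 1.* Fix $t$ and put $y_T:=\kappa^T(1/a-1)$, which tends to $\bar y$. By the principle of optimality, $\kappa^T(d_t^{(T)}/a-1)$ minimizes $\mathbf E\phi_{T-t}(\kappa^{-t}X)$ over $X\in y_T+G_t$.

The limit problem is to minimize $\mathbf E|X|^q$ over $\bar y+G_t$. By successive conditioning and strict convexity, its unique solution is $\bar y\prod_{k\le t}h_q(\xi_k)$. Hence $d_t^{(T)}\to\prod_{k\le t}h_q(\xi_k)$. By A2, the equation $\xi_{t+1}^*x_t=d_t-d_{t+1}$ determines $x_t$ linearly from the deficits, so the decisions converge as stated.

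*Statement 2.* Choose $b=\kappa^T/y$ in (10), divide by $\kappa^{2T}$, and pass to the limit. Comparison with the case $b=a$ shows that $\bar y$ maximizes $(Hy^q-1)/y^2$ over $y>0$. Thus $H\bar y^q=2/(2-q)$, and
$$\frac{S_T}{a^2}\to H\bar y^q-1=\frac q{2-q}.$$
By (9), $\mathbf Ed^+/a=1+S_T/a\to1$, which gives the stated ratio.

The limits in both statements do not depend on the subsequence, so they hold along the full sequence. □
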